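# Multi-Source Network Tomography Beyond Trees: Treewidth Determines the Power of Selective Probes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-source network tomography infers the pairwise distances among $p$ end hosts from few end-to-end probes. Exact guarantees with a near-linear number of probes have so far required a tree topology. We determine which topologies admit such guarantees.**

**Consider any network of bounded treewidth and degree, with unknown topology, arbitrary link lengths and any number of hidden routers. We show that $p\,\mathrm{polylog}\,p$ selective probes recover all but $p\,\mathrm{polylog}\,p$ of the $\binom p2$ distances exactly. This holds even when measurements are persistently corrupted, with adversarial values, at any fixed rate below $1/2$. The result is optimal up to polylogarithmic factors already for a tree with one peering link. In contrast, every family of unbounded treewidth contains networks in which no unprobed distance can be predicted exactly. Our main algorithm uses exhaustive search between probes. For uncorrupted measurements we also give a polynomial-time algorithm with $O(p^{1+\epsilon})$ probes and errors.**

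## I. Introduction

Server selection, overlay routing and topology-aware clustering all depend on the latencies or hop counts between end hosts. Measuring every pair is too expensive, and routers usually cannot be interrogated. Multi-source tomography therefore probes a few pairs of hosts and infers the remaining distances.

When the network is a tree of bounded degree, $O(p\log p)$ probes suffice [2], [3]. Real networks have peering links and hence cycles. Krishnamurthy and Singh [1] modeled these violations as *persistent noise*, in which a random set of measurements is corrupted arbitrarily, and recovered balanced trees in this model. They left open both unbalanced trees and general graphs. Noise does not subsume the second question, because a peering link changes a whole block of distances at once, and the new values are the ones an application needs.

Two obstacles appear as soon as there are cycles. The topology is no longer identifiable [12]. Also, one shortcut may affect just one pair of hosts, so recovering every distance takes $\Omega(p^2)$ probes. We show that a near-linear number of probes can still recover all but a near-linear number of distances, and we characterize the networks for which this is possible.

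Our contributions are the following.

1. For networks of bounded treewidth and degree, $p\,\mathrm{polylog}\,p$ probes yield a network whose host distances are exactly right on all but $p\,\mathrm{polylog}\,p$ pairs (Theorem 2). The algorithm tolerates persistent noise at any fixed rate below $1/2$ and needs no balance condition. The class contains bounded-degree trees with a bounded number of peering links. It also contains series-parallel and other networks with arbitrarily many cycles.
2. Without noise, $O(p^{1+\epsilon})$ probes and errors are achievable in polynomial time, for every fixed $\epsilon>0$ (Theorem 1).
3. Matching lower bounds give a dichotomy (Corollary 1). For every bounded-degree family of topologies, the optimal sum of probes and errors is either at most $p\,\mathrm{polylog}\,p$ or exactly $\binom p2$, according to whether the treewidth is bounded. When the parameters grow with $p$, a sum of $p^{1+o(1)}$ is achievable if and only if the treewidth is $o(\log p)$ and the degree is $p^{o(1)}$.

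Section II reviews related work and Section III states the problem. Section IV presents the algorithms, Section V proves the lower bounds, and Section VI concludes. The Appendix contains the proofs of the technical lemmas.

## II. Related Work

Tree reconstruction from selected distances goes back to Pearl and Tarsi [2] and Hein [3], and Bastide and Groenland [4] give tight bounds. Sequoia [5] fits trees to Internet measurements without probing guarantees. The closest work to ours is [1], whose algorithm RISING uses $O(pl\log^2p)$ probes on balanced trees of degree $l$ when the corruption rate is small enough. The same noise model was later studied for clustering, under the name of a weak distance oracle [6].

Graphs with cycles have mostly been studied when all links have unit length and *every* vertex can be probed. For bounded degree, Kannan, Mathieu and Zhou [7] use about $n^{3/2}$ queries, and Buraczewski and Gawrychowski [8] use $n^{4/3+o(1)}$. Near-linear bounds are known for outerplanar graphs [7], graphs without long induced cycles [4] and graphs of bounded treelength [9]. These methods query internal vertices, which tomography does not allow.

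With hidden routers, Anandkumar, Hassidim and Kelner [10] treat sparse random graphs but do not minimize the number of probed pairs. Beacon methods [11] approximate all but a small constant fraction of the distances in doubling metrics. To our knowledge, no near-linear bound of our type was known even for weighted series-parallel networks. Uniform sampling with a standard counting argument gives about $p^3/T$ errors from $T$ probes, which is nearly quadratic when $T$ is near-linear.

We borrow several ideas:

- Repeatedly minimizing a loss estimated relative to the current hypothesis follows Ailon, Begleiter and Ezra [13].
- Resampling centers until all cells are small follows Thorup and Zwick [14] and [7].
- The link-disjointness of paths in a minimum matching is classical [15], as is random halving along a matching [16].
- Lemma 1(a) is the range-searching decomposition that Cabello and Knauer [17] applied to bounded treewidth.
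- The enumeration in Lemma 4 is in the style of partition testing [18].
- Theorem 3 is close to the quadratic lower bound on distance-preserving minors in [19].

The main new ingredients are a Voronoi diagram weighted by matching costs, and a search that locates the errors of a hypothesis at near-linear cost.

## III. Background and Problem Formulation

A *network* is a connected graph $G$ with positive real link lengths and a set $X$ of $p$ vertices called hosts. The other vertices are routers. They cannot be probed and their number is unrestricted. We write $d$ for shortest-path distance.

**Definition 1.** *A **tree decomposition** of $G$ is a tree whose nodes carry vertex sets, called bags, such that every link lies in a bag and the bags containing any given vertex form a nonempty subtree. The **treewidth** of $G$ is less than $k$ if some decomposition has all bags of size at most $k$.*

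Fix $k\ge2$ and $l\ge3$. Let $\mathcal M$ be the set of metrics on $X$ induced by networks of treewidth less than $k$ and maximum degree at most $l$. A probe of a pair returns $\tilde d(x,y)$, according to one of two models.

1. **Exact measurements.** Here $\tilde d=d$.
2. **Persistent noise** [1]. Each pair is independently left intact with probability $q=\frac12+2\gamma$, where $0<\gamma\le\frac14$. An adversary who knows the network and the corrupted set $\mathcal C$ fixes arbitrary values on $\mathcal C$ before the algorithm starts. Repeating a probe returns the same value.

Let $D(f,g)$ denote the set of host pairs on which $f$ and $g$ differ.

**Problem 1.** *Given $k,l,q$ and probe access to an unknown $d\in\mathcal M$, output $\hat d$ while keeping both the number of probes and the number of errors $|D(\hat d,d)|$ small.*

Throughout, $\tilde O(\cdot)$ hides a factor $\Lambda^{O(1)}$, with an absolute exponent, where

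$$\Lambda=\frac{2^k\,l}{\gamma}\binom{\lceil\log_2p\rceil+k}{k}.$$

For fixed $q$, this factor is polylogarithmic when $k$ and $l$ are constant. It is $p^{o(1)}$ when $k=o(\log p)$ and $l=p^{o(1)}$.

**Cuts.** In a tree decomposition of $G$, attach a leaf for each host to a bag containing that host, and duplicate bags until the tree has degree at most three. Each edge of this tree divides the hosts into two sides, which we call a *cut*. Some set of at most $k$ vertices, its *separator*, meets every path between the sides. For hosts on opposite sides,

$$d(x,y)=\min_{v\text{ in the separator}}\{d(x,v)+d(v,y)\}.\tag{1}$$

As in any tree of degree three, every set $P$ of at least two hosts has a cut with at least $|P|/3$ of its members on each side. Splitting a set $S$ repeatedly in this way gives a binary *hierarchy* of *pieces*, of depth $O(\log p)$. Cuts and hierarchies are used only in the analysis.

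We will twice use the following fact.

> (∗) If $N$ subtrees of a tree cover each node at most $c$ times, then at most $cN$ unordered pairs of them intersect.

Indeed, after rooting the tree, the top node of one of two intersecting subtrees lies in the other.

**Rectangles.** For disjoint $A,B\subseteq X$, the *rectangle* $A\times B$ has rows $A$, columns $B$, area $|A||B|$ and perimeter $|A|+|B|$. A family of rectangles has *overlap* $L$ if each host belongs to at most $L$ of them. A function is *additive* on a rectangle if it has the form $a(x)+b(y)$. It has *rank at most $k$* if it is a minimum of at most $k$ additive functions, as in (1).

**Lemma 1 (Rectangles).**

*(a) For $f\in\mathcal M$, the host pairs can be partitioned into rectangles of overlap $\tilde O(1)$ on each of which $f$ is additive.*

*(b) For $f,g\in\mathcal M$, the set $D(f,g)$ is a disjoint union of rectangles of overlap $\tilde O(1)$.*

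*(c) Let $g$ have rank at most $k$ on a rectangle, and let $0<\epsilon<1$. Then $\{g\ne0\}$ contains $\tilde O(1/\epsilon)$ rectangles that cover all but an $\epsilon$ fraction of it.*

## IV. Algorithms

Both algorithms divide the hosts into small groups that occupy disjoint connected parts of the hidden network. We describe this step first.

### A. Partitioning the Hosts

Assigning hosts to the nearest of some random centers does not give small groups, since one center with a short access link may attract everyone. We correct the distances with weights derived from minimum matchings.

**Lemma 2 (Matching).** *Take a perfect matching of a list of hosts, with repetitions allowed, that has minimum cost under a metric $h$. Let $W$ be a set of matched pairs such that $h=d$ between all of their endpoints. Then at most $kl$ pairs of $W$ cross any cut of $G$.*

*Proof:* Fix a shortest path in $G$ for each pair of $W$. Suppose two paths share a link. Name their ends $x,y$ and $x',y'$ so that the paths from $x$ and from $x'$ traverse it in the same direction. Then $d(x,x')+d(y,y')<d(x,y)+d(x',y')$, which contradicts minimality. So the paths are link-disjoint. Each crossing path uses one of the at most $kl$ links incident to the separator. ∎

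In the next procedure $|S|>s\ge2$. Ties between matchings are broken by a fixed order on the matchings of the *index set* $[m]$.

> **Algorithm 1** CELLS$(S,h,s)$
>
> 1. Let $m$ be the least even integer at least $48kl|S|/s$.
> 2. Draw $y_1,\dots,y_m\in S$ and $i\in[m]$ uniformly and independently.
> 3. For $j\ne i$, let $\mu_j$ be the cheapest perfect matching under $h$ that contains $\{i,j\}$. Let $c_j$ be its cost excluding that pair.
> 4. Put each $x\in S$ in the cell $j\neq i$ that minimizes $h(x,y_j)+c_j$, breaking ties by the order of the $\mu_j$. Call $y_j$ the center of cell $j$.

**Lemma 3 (Cells).** *(a) If $h\in\mathcal M$, the expected number of hosts in cells of size greater than $s$ is at most $|S|/2$.*

*(b) There are disjoint connected vertex sets $V_j$ in $G$, possibly empty, with the following property. If $x$ is in cell $j$ and $h=d$ between $x$ and all the centers, then $V_j$ contains both $x$ and $y_j$.*

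*Proof:* (a) Work in a network realizing $h$. Take the maximal pieces of size at most $s/2$ in the hierarchy of $S$. Each has size greater than $s/6$, so fewer than $6|S|/s$ cuts separate them.

Let $\mu$ be the cheapest matching of the whole sample. By Lemma 2, at most $m/8$ of its pairs join different pieces. Since $\mu$ does not depend on $i$, the partner of $y_i$ lies in another piece with probability at most $1/4$.

The cells do not depend on the value of $y_i$, and step 4 assigns $y_i$ to exactly its partner in $\mu$. As $y_i$ is uniform in $S$, an expected number of at most $|S|/4$ hosts lie in a different piece from their center. Such hosts make up at least half of any cell of size greater than $s$.

(b) Apply step 4 to every vertex of $G$, using $d$ in place of $h$ and keeping the same weights and tie order. Let $V_j$ be the set assigned to $j$. Suppose $u\in V_j$ and $v$ lies on a shortest path from $u$ to $y_j$. If $v$ preferred another index to $j$, the triangle inequality would make $u$ prefer it too. So the whole path lies in $V_j$. ∎

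### B. Exact Measurements

In this subsection $k$, $l$ and $0<\epsilon<1$ are constants, and arithmetic on distances has unit cost. Most pairs of cells are separated by at most $k$ vertices, so by (1) the following lemma applies to them.

**Lemma 4 (Low rank).** *Suppose $d$ has rank at most $k$ on $A\times B$, where $|A|,|B|\le n\le p$. With probability at least $1-p^{-5}$, a polynomial-time procedure uses $O(n^{1+\epsilon}\log^2p)$ probes and recovers all but $O(n^{1+\epsilon})$ of these distances.*

Let $r$ be a large constant.

> **Algorithm 2** DIVIDE$(S)$, where $n=|S|$
>
> 1. If $n\le2r$, probe all pairs and return.
> 2. Run CELLS on the unplaced hosts with $h=d$ and $s=n/r$. Retry until at least a quarter of them lie in cells of size at most $s$, and keep those cells. Repeat until at most $s$ hosts remain, and make these a last cell.
> 3. For each pair of cells, run Lemma 4, cutting it off at its probe and time bounds. Check the answer on $O(n\log p)$ random pairs.
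> 4. Recurse on each cell, and on the union of each pair of cells that failed step 3.

**Theorem 1.** *With exact measurements, for every fixed $k,l,\epsilon$, there is a polynomial-time algorithm that makes $O(p^{1+\epsilon})$ probes and $O(p^{1+\epsilon})$ errors with probability at least $1-1/p$.*

*Proof:* By Lemma 3(a), each attempt in step 2 succeeds with probability at least $1/3$. Each attempt uses constantly many centers and $O(n)$ probes. There are $O(\log r)$ rounds and $O(r\log r)$ cells, with constants independent of $r$.

The bags meeting a set $V_j$ of Lemma 3(b) form a subtree of the decomposition. Each bag meets at most $k$ of these sets per round. By (∗), only $O(r\log^2r)$ pairs of cells have intersecting subtrees or involve the last cell. Every other pair is separated by a bag, so $d$ has rank at most $k$ on it.

By Chernoff bounds, the check can accept answers that meet the error bound of Lemma 4 and reject those that exceed four times that bound, with failure probability $p^{-5}$. Thus a call spends $O(n^{1+\epsilon}\log^2p)$ probes and commits $O(n^{1+\epsilon})$ errors. It makes $O(r\log^2r)$ recursive calls, of sizes $n_i\le2n/r$.

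For large $r$ we have $\sum_i n_i^{1+\epsilon}\le n^{1+\epsilon}/2$. The totals are therefore geometric sums, and there are $O(p^{1+\epsilon})$ calls. Take a union bound over the calls and replace $\epsilon$ by $\epsilon/2$. ∎

### C. Persistent Noise

The main algorithm maintains a hypothesis $h\in\mathcal M$ and a bound $E$ on the size of its error set $D=D(h,d)$. It finds a set $U$ of $\tilde O(E)$ pairs that contains almost all of $D$. A sample of $\tilde O(p)$ pairs from $U$ then suffices to halve $E$.

Let $K=\Lambda^c$, where the absolute constant $c$ is large enough that $K$ dominates the finitely many $\tilde O(1)$ quantities below that do not depend on $K$.

> **Algorithm 3** REFINE
>
> Start with any $h\in\mathcal M$ and $E=p^2$. While $E\ge K^{11}p$:
>
> 1. Let $U$ be the union of the outputs of $O(\log p)$ independent runs of LOCATE$(h,E)$. Abort any run whose probes or output size exceed ten times the bounds of Lemma 7.
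> 2. Probe $\tilde O(p)$ uniformly random pairs of $U$, and use them to estimate the first term of
> $$L(f)=|\{e\in U:f(e)\ne\tilde d(e)\}|+|\{e\notin U:f(e)\ne h(e)\}|.$$
> 3. Replace $h$ by an $f\in\mathcal M$ minimizing the estimated loss, and halve $E$.
>
> Return $h$.

**Theorem 2.** *Under persistent noise with any $q>1/2$, REFINE uses $\tilde O(p)$ probes. With probability at least $1-1/p$ it returns $\hat d\in\mathcal M$ with $|D(\hat d,d)|=\tilde O(p)$.*

**Remark.** Every metric in $\mathcal M$ has a realization with $O(p^4)$ vertices, obtained by keeping a consistent system of shortest paths and suppressing routers of degree two [19]. Step 3 is therefore a finite search over linear programs, though not a polynomial-time one.

We now develop LOCATE, and then prove the theorem.

**Seeds.** Put $\lambda=\gamma^{-1}\ln p$. The only property of the noise we use is that every rectangle satisfies

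$$|\mathcal C\cap(A\times B)|\le(\tfrac12-\gamma)|A||B|+\lambda(|A|+|B|).\tag{2}$$

By Hoeffding's inequality, a rectangle of area $n$ and perimeter $m$ violates (2) with probability at most $\exp(-2(\gamma n+\lambda m)^2/n)\le p^{-8m}$. There are at most $p^{2m}$ rectangles of perimeter $m$. So (2) holds with probability at least $1-p^{-2}$, and we fix $\tilde d$ satisfying it.

Let $t=\lceil4\lambda/\gamma\rceil\ge64\ln p$. A *seed* is a $t\times t$ rectangle in which $\tilde d\ne h$ on at least half of the pairs. By (2), a $t\times t$ rectangle has at most $(1-\gamma)t^2/2$ corrupted pairs. Hence every $t\times t$ rectangle inside $D$ is a seed, and every seed contains at least $\gamma t^2/2\ge t$ pairs of $D$.

The operation ROWS$(I,J)$ probes $I\times J$, picks a maximal family of seeds in it with disjoint row sets, and returns their rows. It has two properties.

- **(S1)** $|\mathrm{ROWS}(I,J)|\le|D\cap(I\times J)|$.
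- **(S2)** If $A\times B\subseteq D$ and $|B\cap J|\ge t$, the output misses fewer than $t$ hosts of $A\cap I$.

The operation COLS is defined symmetrically.

**Blocks.** The search follows an order of the hosts. This order is computed from $h$ alone, yet it respects the cuts of the true network.

**Lemma 5 (Ordering).** *Let $h\in\mathcal M$, $|D|\le E$, $E\ge p$ and $s\ge2$. Without probing, one can draw a random order of $X$ for which there is a set $Z\subseteq X$, with $\mathbb E|Z|=\tilde O(E/s)$, that has the following property. For every cut of $G$, the order splits into $\tilde O(1)$ intervals, each of which either has at most $s$ hosts or has all its hosts outside $Z$ on one side of the cut.*

Given an order, consider each rectangle $A\times B$ that Lemma 1(a) provides for $h$, and list $S=A\cup B$ in that order. For each power of two $w<2|S|$, divide the list into consecutive *runs* of $w$ hosts, the last possibly shorter. Two runs $I,J$ at level $w$ define a *block* $Q=(I\cap A)\times(J\cap B)$ of *width* $w(Q)=w$.

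The blocks form a tree with root $A\times B$ and at most four children per node. Each pair of hosts lies in $O(\log p)$ blocks, so

$$\sum_Q|D\cap Q|=O(E\log p).\tag{3}$$

Set $\theta=E/(K^9p)\ge K^2$. A *shape* of $Q$ is a pair of powers of two $a,b\le w(Q)$ with $ab\ge\theta w(Q)$. In particular $a,b\ge\theta\ge4t$. The operation GRID$(Q,a,b)$ keeps each row of $Q$ independently with probability $4t/a$ and each column with probability $4t/b$. It probes and returns the resulting rectangle.

> **Algorithm 4** LOCATE$(h,E)$
>
> Set $U=\emptyset$. For $\alpha=1,2,4,\dots,2^{\lceil\log_2p\rceil}$, draw the order of Lemma 5 with $s=K^2\alpha$, and call VISIT on every root block. Return $U$.

> **Algorithm 5** VISIT$(Q)$
>
> 1. For each shape $(a,b)$ of $Q$:
>    - $I\times J\leftarrow\mathrm{GRID}(Q,a,b)$.
>    - $\hat A\leftarrow\mathrm{ROWS}(\text{rows of }Q,\ \mathrm{COLS}(I,J))$.
>    - $\hat B\leftarrow\mathrm{COLS}(\mathrm{ROWS}(I,J),\ \text{columns of }Q)$.
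>    - If $|\hat A||\hat B|\le K^{22}ab$, add $\hat A\times\hat B$ to $U$.
> 2. For each proper descendant $Q'$ of $Q$ and each shape $(a,b)$ of $Q'$, run GRID$(Q',a,b)$ independently with probability $\min\{1,ab/(\theta w(Q))\}$.
> 3. If a grid from step 2 contains a seed, call VISIT on the children of $Q$.

View $D$ as a graph on the hosts. Let $D_\alpha$ consist of the errors whose larger endpoint degree lies in $(\alpha/2,\alpha]$. The search succeeds because most of $D_\alpha$ lies in large rectangles, and these occupy a thin part of the block trees. In the next two lemmas, $h\in\mathcal M$, $|D|\le E$ and $K^{11}p\le E\le p^2$.

**Lemma 6 (Targets).** *For each $\alpha$ and its order, there is a set $\mathcal A$ of blocks and a family of rectangles inside $D$, called targets, each contained in a designated home block, such that:*

1. *All proper ancestors of home blocks belong to $\mathcal A$. The widths of the home blocks and of the blocks in $\mathcal A$ sum to at most $Kp$.*
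2. *Each block is home to at most $K^7$ targets.*
3. *A target with home $Q$ has area at least $\max\{4\theta w(Q),\ |D\cap Q|/K^9\}$.*
4. *In expectation over the order, the targets cover all but $O(E/K)$ pairs of $D_\alpha$.*

**Lemma 7 (Search).** *In expectation, LOCATE makes $\tilde O(p)$ probes, $|U|=\tilde O(E)$, and $|D\setminus U|\le\gamma E/100$.*

*Proof of Theorem 2:* We show that each iteration preserves the invariant $|D|\le E$. By Lemma 7 and Markov's inequality, with probability at least $0.7$ a run of LOCATE is not aborted and misses at most $\gamma E/10$ errors. So after step 1 we have $|U|=\tilde O(E)$, and $|D\setminus U|\le\gamma E/10$ except with probability $p^{-4}$.

Next we count the agreement sets $\{e:f(e)=\tilde d(e)\}$ for $f\in\mathcal M$. Specify the rectangles of Lemma 1(a) for $f$, together with a spanning forest of the agreement graph in each rectangle. This determines the agreement set. A row and a column in different components disagree. Within a component, $f(x,y)$ is the alternating sum of $\tilde d$ along the forest path from $x$ to $y$. The description has $\tilde O(p)$ bits, so there are $2^{\tilde O(p)}$ agreement sets.

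Since $|U|/(\gamma E)=\tilde O(1)$, Hoeffding's inequality shows that $\tilde O(p)$ samples estimate every $L(f)$ within $\gamma E/10$, except with probability $p^{-4}$. The chosen $f$ then satisfies $L(f)-L(d)\le\gamma E/5$.

Let $F=D(f,d)$. A pair of $F$ outside $\mathcal C\cup(D\setminus U)$ contributes $+1$ to $L(f)-L(d)$. Every other pair of $F$ contributes at least $-1$, and pairs outside $F$ contribute nothing. Summing (2) over the rectangles of Lemma 1(b) gives $|F\cap\mathcal C|\le(\frac12-\gamma)|F|+\lambda Kp$. Therefore

$$\frac{\gamma E}{5}\ \ge\ |F|-2|F\cap\mathcal C|-2|D\setminus U|\ \ge\ 2\gamma|F|-2\lambda Kp-\frac{\gamma E}{5}.$$

As $E\ge K^{11}p$, this gives $|F|\le E/2$.

There are at most $\log_2p$ iterations, each using $\tilde O(p)$ probes, and at the end $E<K^{11}p$. The total failure probability is at most $p^{-2}+2p^{-4}\log_2p\le1/p$. ∎

## V. Lower Bounds

The condition $q>1/2$ is necessary. For $q\le1/2$, the adversary can make each measurement equal $d(x,y)$ or $2d(x,y)$ by a fair coin, whichever of these two metrics is the true one.

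The remaining bounds hold with exact measurements. Let $T$ be the probe budget of a randomized algorithm, and let $E$ now denote its number of errors.

**Theorem 3.** *Let $\mathcal G$ be a family of connected graphs of unbounded treewidth. For every $p$, some graph in $\mathcal G$ has a set of $p$ hosts and a distribution of link lengths under which $T+E\ge\binom p2$ almost surely. This holds even if the algorithm knows the graph.*

*Proof:* Place $p$ points on a circle, draw all chords, and make each crossing a vertex. This gives a planar graph $\Gamma$. Under Euclidean lengths, each chord is the unique shortest path between its ends, and no two chords share a link.

Robertson and Seymour [21] proved that any fixed planar graph is a minor of every graph of sufficiently large treewidth. Take $G\in\mathcal G$ with a $\Gamma$ minor, and choose a host in the branch set of each of the $p$ points. Give the links representing $\Gamma$ their Euclidean lengths, give spanning trees of the branch sets tiny lengths, and give all other links huge lengths.

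Shortest paths between hosts now follow the chords, and this persists under small perturbations. Add an independent, small, continuous perturbation to one link of each chord. The $\binom p2$ distances become independent continuous random variables, so every unprobed distance is almost surely reported incorrectly. ∎

**Theorem 4.** *(a) Let $1\le T\le p^2/100$. On some network of degree three that is a tree plus one link, $E=\Omega(p^2/T)$ with probability at least $2/3$.*

*(b) Let $N=2^j$ with $4\le N\le\sqrt p$. Then $T+\mathbb E[E]=\Omega(pN)$ on some tree of degree $N$, and also on some network of degree three and treewidth $O(j)$.*

*Proof:* (a) Form $N=\lceil4\sqrt T\rceil$ groups of at least $s=\lfloor p/N\rfloor$ hosts. Put each group on a tree of tiny total length, and join it by a unit link to a core tree of tiny total length. Add a unit link between two random groups. All this can be done with degree three. The extra link changes every distance between those two groups and no others.

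Fix the algorithm's coins and run it on the tree alone. All but $T$ of the $\binom N2\ge6T$ placements of the extra link produce this same run. Any two placements differ on at least $2s^2$ distances, so the output has fewer than $s^2$ errors for at most one of them. Thus $E\ge s^2$ with probability at least $1-(T+1)/(6T)\ge2/3$.

(b) Number the hosts. Call half of them rows and give them independent uniform types in $\{0,1\}^j$. The others are columns, with known types spread as evenly as possible. A *rail* is a path with one position per host and links of tiny length $\delta$. A host always attaches to a rail at its own position.

For the tree, use one rail per type and join the first position of each rail to a common root. Attach each host to the rail of its type. Both kinds of connecting link have unit length. The distance between two given hosts then takes one of two values, according to whether their types agree.

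For the second network, use rails $(i,b)$ for $i\le j$ and $b\in\{0,1\}$. Attach a row of type $\sigma$ to the rails $(i,\sigma_i)$ and a column of type $\tau$ to the rails $(i,1-\tau_i)$, by links of length 4. Add one rail for all rows and one for all columns, with attachments of length 3. Add one more rail for all hosts, with attachments of length 5.

Apart from the term $\delta|x-y|$, two rows or two columns are at distance 6. A row and a column are at distance 8 if their types differ, and 10 otherwise. To reduce the degree to three, expand each host into a path of tiny links, and shorten its attachments so that its distances to these rails are preserved. Sweeping through the positions gives a decomposition with bags of size $O(j)$.

In both networks, a probe reveals at most whether two types agree. Reveal a row's type once it has taken part in a positive test or in $N/4$ tests. Given the history and all other types, the type of an unrevealed row is uniform on at least $3N/4$ values. The expected number of revealed rows is therefore at most

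$$2T\cdot\frac4{3N}+2T\cdot\frac4N\le\frac{11T}{N}.$$

If $T\le pN/44$, then $\Omega(p)$ rows stay unrevealed in expectation. For each of them, $\Omega(p)$ columns have a type that is still possible, and each corresponding distance is misreported with probability at least $1/N$. Hence $\mathbb E[E]=\Omega(p^2/N)=\Omega(pN)$. ∎

Part (a) shows that $p\,\mathrm{polylog}\,p$ probes must leave $p/\mathrm{polylog}\,p$ errors. Combining Theorems 2–4 gives the characterization.

**Corollary 1.** *Consider exact measurements and algorithms that succeed with probability at least $1-1/p$.*

1. *Let $\mathcal G$ be any bounded-degree family of connected graphs, with arbitrary hosts and link lengths. If its treewidth is bounded, the optimal worst-case value of $T+E$ is at most $p\,\mathrm{polylog}\,p$. Otherwise it is $\binom p2$.*
2. *For $k=k(p)$ and $l=l(p)$, the bound $T+E\le p^{1+o(1)}$ is achievable on $\mathcal M$ if and only if $k=o(\log p)$ and $l=p^{o(1)}$.*

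*Both near-linear upper bounds also hold under persistent noise with any fixed $q>1/2$.*

## VI. Conclusion

Near-linear multi-source tomography extends from trees to all bounded-degree networks of bounded treewidth, and to no other bounded-degree family. Persistent noise at any fixed rate below one half costs only polylogarithmic factors.

Our constants and polylogarithmic exponents are large, and we do not claim that either algorithm is practical. The main open question is computational: how much of Theorem 2 can be achieved in polynomial time in the presence of noise? It would also be useful to handle additive perturbations together with persistent corruption.

## References

[1] A. Krishnamurthy and A. Singh, "Robust multi-source network tomography using selective probes," *IEEE INFOCOM*, 2012.

[2] J. Pearl and M. Tarsi, "Structuring causal trees," *Journal of Complexity*, 1986.

[3] J. Hein, "An optimal algorithm to reconstruct trees from additive distance data," *Bulletin of Mathematical Biology*, 1989.

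[4] P. Bastide and C. Groenland, "Tight distance query reconstruction for trees and graphs without long induced cycles," arXiv:2306.05979.

[5] V. Ramasubramanian et al., "On the treeness of Internet latency and bandwidth," *ACM SIGMETRICS*, 2009.

[6] M. Bateni, P. Dharangutte, R. Jayaram, and C. Wang, "Metric clustering and MST with strong and weak distance oracles," arXiv:2310.15863.

[7] S. Kannan, C. Mathieu, and H. Zhou, "Graph reconstruction and verification," *ACM Transactions on Algorithms*, 2018.

[8] A. Buraczewski and P. Gawrychowski, "Better bounds for graph reconstruction," arXiv:2611.12619.

[9] C. Kaudan and A. Nayyeri, "Reconstructing bounded treelength graphs with linearithmic shortest path distance queries," arXiv:2603.10432.

[10] A. Anandkumar, A. Hassidim, and J. Kelner, "Topology discovery of sparse random graphs with few participants," *ACM SIGMETRICS*, 2011.

[11] J. Kleinberg, A. Slivkins, and T. Wexler, "Triangulation and embedding using small sets of beacons," *Journal of the ACM*, 2009.

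[12] L. van Iersel, V. Moulton, and Y. Murakami, "Reconstructibility of unrooted level-$k$ phylogenetic networks from distances," arXiv:1910.13853.

[13] N. Ailon, R. Begleiter, and E. Ezra, "Active learning using smooth relative regret approximations with applications," arXiv:1110.2136.

[14] M. Thorup and U. Zwick, "Compact routing schemes," *ACM SPAA*, 2001.

[15] J. Edmonds and E. L. Johnson, "Matching, Euler tours and the Chinese postman," *Mathematical Programming*, 1973.

[16] J. Matoušek, E. Welzl, and L. Wernisch, "Discrepancy and approximations for bounded VC-dimension," *Combinatorica*, 1993.

[17] S. Cabello and C. Knauer, "Algorithms for graphs of bounded treewidth via orthogonal range searching," *Computational Geometry*, 2009.

[18] O. Goldreich, S. Goldwasser, and D. Ron, "Property testing and its connection to learning and approximation," *Journal of the ACM*, 1998.

[19] R. Krauthgamer, H. L. Nguyen, and T. Zondiner, "Preserving terminal distances using minors," *SIAM Journal on Discrete Mathematics*, 2014.

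[20] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete & Computational Geometry*, 1987.

[21] N. Robertson and P. D. Seymour, "Graph minors. V. Excluding a planar graph," *Journal of Combinatorial Theory, Series B*, 1986.

## Appendix

### A. Proof of Lemma 1 (Rectangles)

(a) The products of sibling pieces in the hierarchy of $X$ partition the pairs, with overlap $O(\log p)$. On each product, $f=\min_{v\le k}\{a_v(x)+b_v(y)\}$ by (1).

Give row $x$ the key $a_1(x)-a_2(x)$ and column $y$ the key $b_2(y)-b_1(y)$. Sort the rows and columns together, and split them into a lower and an upper half. For lower rows and upper columns, term 2 can be dropped. For upper rows and lower columns, term 1 can be dropped. Recurse on all four subrectangles until one term remains.

Let $F(k,j)$ be the resulting overlap for $k$ terms and at most $2^j$ hosts. Then $F(k,j)\le F(k,j-1)+F(k-1,j)$, with $F(1,j)\le1$ and $F(k,0)=0$. Hence $F(k,j)\le\binom{j+k}{k}$.

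(b) Intersect the partitions for $f$ and $g$. Two rectangles intersect in at most two rectangles, one for each orientation, so the overlap remains $\tilde O(1)$. On each intersection, the disagreement set has the form $\{a(x)\ne b(y)\}$.

Encode the at most $p$ values of $a$ and $b$ by strings of $\lceil\log_2p\rceil$ bits. Classify the disagreeing pairs by their longest common prefix and the next bit of the row. Each class is a rectangle, and each host lies in $O(\log p)$ classes.

(c) Write $g=\min_v\{a_v(x)-b_v(y)\}$. The set $\{g<0\}$ is the union of the $k$ sets $\{a_v(x)<b_v(y)\}$. In each of these, the neighborhoods of the rows are nested. Group the rows whose degrees agree within a factor $1+\epsilon/k$, and take each group times its smallest neighborhood. This uses $O(k^2\epsilon^{-1}\log p)$ rectangles in all, and loses at most an $\epsilon$ fraction of $\{g<0\}$.

For $\{g>0\}$, choose independent random maps $\chi_v$ from values to $\{0,1\}$, and form

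$$\{x:\chi_v(a_v(x))=0\ \text{for all }v\}\times\{y:\chi_v(b_v(y))=1\ \text{for all }v\}.$$

Every term is nonzero on this rectangle, so $g\ne0$ there. The rectangle contains each pair with $g>0$ with probability at least $4^{-k}$. Hence some $O(4^k\log p)$ such rectangles cover all these pairs. ∎

### B. Proof of Lemma 4 (Low Rank)

Choose a large constant $r$, and then a constant $\eta>0$ that is sufficiently small in terms of $r$. If $n\le2r^3$, probe everything. Otherwise proceed as follows.

*Templates.* Consider the recursion of Lemma 1(a), stopped also at subproblems with at most $n/r^3$ hosts. It partitions $A\times B$ into at most $N=N(r,k)$ rectangles of overlap $L=(\log r)^{O(k)}$. The function $d$ is additive on all of them except the stopped ones, whose total area is at most $Ln^2/r^3$.

A *template* is any partition of $A\times B$ into at most $N$ rectangles of overlap $L$, each either *deferred* or labeled by a pair $(z,u)\in A\times B$. A label predicts $d(x,y)$ to be $d(x,u)+d(z,y)-d(z,u)$. A wrong prediction is a *defect*.

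Sample constantly many pairs, so that with probability $0.9$ each of the additive rectangles of area at least $\eta n^2$ contains one. Use those pairs as labels and defer the other rectangles. This shows that there exists a template with sampled labels, no defects, and deferred area at most $(L/r^3+N\eta)n^2\le n^2/(3r^2)$.

*Finding a template.* For each sampled label, consider its Boolean matrix of defects on all of $A\times B$. An entry is determined by the signs of $k$ additive functions. The rows therefore show at most $(2m+1)^k$ patterns on any $m$ columns, and their symmetric differences have bounded VC dimension.

By the net theorem [20], for a set system of bounded VC dimension, a uniform sample of constant size meets every set of density at least $\eta$, with any prescribed constant probability. Sample columns accordingly. Put two rows in the same *class* if they agree on these columns in every defect matrix. With probability $0.9$, rows in the same class differ in at most $\eta n$ entries of each matrix. Classify the columns in the same way. This costs $O(n)$ probes and gives constantly many classes.

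Choose a uniform representative of each class independently, and write $x'$ for the representative of $x$. Define a new template by placing $(x,y)$ in the rectangle that contained $(x',y')$. It consists of whole classes, and its expected deferred area is unchanged.

In one defect matrix, replacing $(x,y)$ by $(x',y)$ changes at most $\eta n^2$ entries. Replacing $(x',y)$ by $(x',y')$ changes at most $\eta n^2$ entries in expectation, because $x'$ is uniform when $x$ is. The new template therefore has at most $2N\eta n^2$ defects in expectation.

By Markov's inequality, some template of whole classes has deferred area at most $n^2/r^2$ and at most $6N\eta n^2$ defects. Enumerate the constantly many templates of whole classes with sampled labels, and estimate their defects from $O(\log p)$ random pairs. This finds one with deferred area at most $n^2/r^2$ and at most $8N\eta n^2$ defects. If none is found, restart with fresh samples; $O(\log p)$ attempts suffice.

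*Cleaning.* Let $\beta=\sqrt{N\eta}$, and treat each labeled rectangle in turn. Using $O(\log p)$ probes per row and column, delete all those with more than $2\beta n$ defects, and only ones with more than $\beta n$. This deletes at most $8\beta n$ rows and $8\beta n$ columns.

Next, probe $O(n\log p)$ random remaining pairs. If a defect $(x,y)$ appears, probe its row and column. Delete every column defective with $x$ and every row defective with $y$, and repeat. When no defect appears, at most $n$ defects remain with high probability.

We claim that at most $k+2^k$ defects $(x_i,y_i)$ are found in this way. Let $g$ be $d$ minus the prediction. It has rank at most $k$, and $g(x_i,y_j)$ is nonzero exactly when $i=j$.

- Two negative diagonal entries cannot be attained by the same term, since then $g(x_i,y_j)+g(x_j,y_i)<0$. So at most $k$ are negative.
- On the submatrix indexed by the positive diagonal entries, every term is nonnegative, so its zero set is a rectangle. The rows thus have at most $2^k$ zero patterns. These patterns are distinct, so at most $2^k$ diagonal entries are positive.

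Let $A_0$ and $B_0$ collect all deleted rows and columns. Each has size $O(N\beta n)$, which is at most $n/r$ for small $\eta$. Defer $A_0\times B$ and $A\times B_0$ as well.

*Recursion.* Every deferred rectangle has a side of size at most $n/r$, and their total perimeter is at most $(2L+4)n$. Cut each along its longer side. This gives subproblems with both sides at most $n_i\le n/r$, where $\sum_i n_i\le(2L+4)n$. Solve these recursively, overwriting earlier predictions. For large $r$,

$$\sum_i n_i^{1+\epsilon}\le(2L+4)r^{-\epsilon}n^{1+\epsilon}\le\tfrac12n^{1+\epsilon}.$$

Each call uses $O(n\log^2p)$ probes and polynomial time, and leaves $O(n)$ errors outside its subproblems. Its failure probability can be made smaller than any fixed power of $1/p$. Summing over the $O(n^{1+\epsilon})$ calls proves the lemma. ∎

### C. Proof of Lemma 5 (Ordering)

If $s\ge p$, any order works with $Z=\emptyset$. Assume $s<p$.

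*Construction.* Run CELLS with $h$ and $s$ on the unplaced hosts, and keep the nonempty cells of size at most $s$. Stop after $\lceil\log_2p\rceil$ rounds, or once at most $s$ hosts remain.

Treat each kept cell as a group represented by its center. At stage $u=0,1,\dots$, set one group aside permanently if the number of groups is odd. Match the other representatives at minimum cost under $h$. Concatenate each matched pair of groups, and keep one of the two representatives by a fair coin. After $O(\log p)$ stages, every group has been set aside. List these groups, followed by the unplaced hosts.

*The exceptional set.* Call a merge *spoiled* if one of its representatives forms a pair of $D$ with any representative at the same stage. Let $Z$ contain:

- the unplaced hosts, if there are more than $s$ of them;
- every host that forms a pair of $D$ with a host drawn in some round;
- all hosts in the groups of spoiled merges.

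By Lemma 3(a), the first part has expected size at most $1\le E/s$.

In each round, a given host is drawn at most $50kl/s$ times in conditional expectation. Put $\rho=50kl\lceil\log_2p\rceil/s$. The second part has expected size at most $2E\rho$.

Likewise, at most $E\rho^2$ pairs of initial representatives belong to $D$, in expectation. A pair of representatives survives a stage with probability at most $1/4$. At stage $u$, a pair in $D$ spoils at most two merges, each involving at most $2^{u+1}s$ hosts. So the third part has expected size at most

$$\sum_{u\ge0}4^{-u}E\rho^2\cdot2^{u+2}s=8E\rho^2s=\tilde O(E/s).$$

*Cuts.* Fix a cut of $G$. Mark each cell that has a host outside $Z$ on the opposite side from its center. By Lemma 3(b), the set $V_j$ of such a cell meets the separator, so at most $k$ cells are marked per round.

Also mark each unspoiled merge whose representatives lie on opposite sides. By Lemma 2, at most $kl$ merges are marked per stage. Finally, mark all ancestors of marked nodes in the forest of merges.

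There are $\tilde O(1)$ marked nodes, and hence $\tilde O(1)$ maximal unmarked subtrees. Each such subtree occupies an interval of the order. By induction up the subtree, its hosts outside $Z$ lie on the side of its representative; at a spoiled merge this is vacuous.

Each marked cell is an interval of at most $s$ hosts. The unplaced hosts form an interval that is either this short or contained in $Z$. ∎

### D. Proof of Lemma 6 (Targets)

Here $s=K^2\alpha$. Call a host *good* if it is outside the set $Z$ of Lemma 5. We may ignore pairs with an endpoint in $Z$, since these include at most $\alpha\,\mathbb E|Z|\le E/K$ pairs of $D_\alpha$ in expectation.

Fix a root block $A\times B$, and take the hierarchy of $S=A\cup B$ in the true network. Call a run *mixed* for a piece $P$ if it contains good hosts both inside and outside $P$.

At each level $w\ge s$, only $\tilde O(1)$ runs are mixed for $P$. Indeed, a mixed run has good hosts on both sides of one of the $O(\log p)$ cuts that define $P$. It therefore straddles a boundary between the intervals of Lemma 5 for that cut, or lies inside a short interval. A short interval contains at most two runs.

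*Home blocks.* Let $x\in A$ and $y\in B$ be good, and let $P_1\ni x$ and $P_2\ni y$ be the sibling pieces that separate them. Descend from the root through the blocks containing $(x,y)$. *Pass* a block with runs $I,J$ if its width exceeds $s$, $I$ is mixed for $P_1$, and $J$ is mixed for $P_2$. The first block not passed is the *home* of the pair. Let $\mathcal A$ consist of all blocks passed by some pair.

For a run $I$, let $\tau(I)$ be the set of pieces with a child for which $I$ is mixed. These are exactly the non-leaf pieces that contain a good host of $I$ and lie at or below the common ancestor of its good hosts. So $\tau(I)$ is a subtree of the hierarchy, possibly empty.

At a level $w>s$, each piece lies in $\tilde O(1)$ of these subtrees. A passed block has $\tau(I)\cap\tau(J)\ne\emptyset$. By (∗), there are $\tilde O(|S|/w)$ passed blocks of width $w$.

Now sum over levels and root blocks, using the overlap bound of Lemma 1(a). The total width of $\mathcal A$ is $\tilde O(p)$. Every home is a root or a child of a passed block, so property 1 follows.

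*Tiles.* Within a root block, the good pairs with the same $P_1$, $P_2$ and home form a rectangle

$$\big((P_1\cap I\cap A)\setminus Z\big)\times\big((P_2\cap J\cap B)\setminus Z\big),$$

which we call a *tile*. Tiles are disjoint. For fixed $P_1,P_2$, only $\tilde O(1)$ blocks are passed, so there are $\tilde O(1)$ tiles. Each host belongs to $\tilde O(1)$ root blocks, and to $O(\log p)$ pieces in each. It therefore belongs to at most $K$ tiles.

Discard a tile if its home has width at most $s$ and both $|P_1\cap I|$ and $|P_2\cap J|$ are less than $\alpha/K^2$. Every pair of $D_\alpha$ has an endpoint of degree greater than $\alpha/2$, and there are at most $4E/\alpha$ such hosts. The discarded tiles thus contain at most $(4E/\alpha)\cdot K\cdot\alpha/K^2=4E/K$ pairs of $D_\alpha$.

Consider the remaining tiles with a given home. Up to exchanging rows and columns, each satisfies one of two conditions:

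- All good hosts of $I$ lie in $P_1$. This leaves one choice of $P_1$ at each depth.
- $|I|\le s$ and $|P_1\cap I|\ge s/K^4$. This leaves at most $K^4$ choices at each depth.

Since $P_1$ determines $P_2$, each home has $O(K^4\log p)\le K^5$ remaining tiles.

*Targets.* On a tile, $h$ is additive and $d$ has rank at most $k$, so $d-h$ has rank at most $k$. Apply Lemma 1(c) with $\epsilon=1/K$. This gives at most $K^2$ rectangles inside $D$ per tile, and loses at most $E/K$ errors overall. Property 2 follows.

Finally, discard the rectangles that violate property 3. Their total area is at most

$$K^7\sum_{\text{homes }Q}\left(4\theta w(Q)+\frac{|D\cap Q|}{K^9}\right)=O(E/K),$$

by property 1, equation (3) and the definition of $\theta$. The surviving rectangles are the targets. Adding the four losses gives property 4. ∎

### E. Proof of Lemma 7 (Search)

Fix $\alpha$ and its order. Draw all coins in advance, including those for calls that are never made. Whether $Q$ is visited is independent of the coins of VISIT$(Q)$.

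*Probes.* In the grids of VISIT$(Q)$, each pair of $Q$ is probed $\tilde O(1/(\theta w(Q)))$ times in expectation. These grids therefore cost $\tilde O(w(Q))$ probes.

Every seed contains an error. So the children of $Q$ are visited with probability $\tilde O(|D\cap Q|/(\theta w(Q)))$. The root blocks have total width $\tilde O(p)$. By (3), the expected total width of visited blocks is $\tilde O(p+E/\theta)=\tilde O(p)$, which bounds the cost of all grids.

For a given shape, (S1) shows that computing $\hat A$ and $\hat B$ costs at most $2w(Q)\,|D\cap(I\times J)|$ further probes. The expectation of this quantity is $\tilde O(|D\cap Q|/\theta)$. By (3), these costs also sum to $\tilde O(p)$.

*Size of $U$.* For a given block and shape, a nonempty rectangle is added only if the grid contains an error. This has probability at most $16t^2|D\cap Q|/(ab)$, and the added area is at most $K^{22}ab$. Summing with (3) gives $\mathbb E|U|=\tilde O(E)$.

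*Coverage.* Assign to a target $A\times B$ the powers of two with $a\le|A|<2a$ and $b\le|B|<2b$. By Lemma 6(3), this is a shape of its home.

By the Chernoff bound, a grid with this home and shape keeps at least $2t$ rows and $2t$ columns of the target, except with probability $2e^{-t/2}\le2p^{-32}$. There are at most $K^8p\le p^2$ targets, each with $O(\log p)$ such grids. The event that any of these grids falls short contributes less than 1 to the expected loss. Outside that event, errors in targets are lost in only three ways.

1. **The home is not visited.** For $Q\in\mathcal A$, let $m_Q$ be the total area of the targets whose homes are proper descendants of $Q$, and put $\mu_Q=4K^7\theta w(Q)$. At most $K^7$ targets share a home and a shape, and each has area less than $4ab$. So step 2 of VISIT$(Q)$ selects none of their grids with probability at most $e^{-m_Q/\mu_Q}$. If it selects one, it finds a seed and visits the children. The expected loss is at most
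$$\sum_{Q\in\mathcal A}m_Qe^{-m_Q/\mu_Q}\le\sum_{Q\in\mathcal A}\mu_Q\le4K^8\theta p=4E/K.$$

2. **The rectangle $\hat A\times\hat B$ is rejected as too large.** By (S1) and Lemma 6(3),
$$\mathbb E|\hat A|\le\frac{4t}{b}|D\cap Q|\le16tK^9a\le K^{10}a,$$
and similarly $\mathbb E|\hat B|\le K^{10}b$. So rejection has probability at most $2/K$. Charging each error to one target containing it, the expected loss is at most $2E/K$.

3. **The rectangle misses part of the target.** By (S2), COLS$(I,J)$ contains at least $t$ columns of $B$. Applying (S2) again, $\hat A$ misses fewer than $t$ rows of $A$. Symmetrically, $\hat B$ misses fewer than $t$ columns of $B$. The loss is at most $2t\,w(Q)$ per target, and at most $2tK^8p\le E/K$ in total.

Together with Lemma 6(4), this gives $\mathbb E|D_\alpha\setminus U|=O(E/K)$. Summing over the $O(\log p)$ values of $\alpha$ gives $\mathbb E|D\setminus U|=O(E\log p/K)\le\gamma E/100$, and leaves the bounds on probes and on $|U|$ unchanged up to $\tilde O(1)$ factors. ∎
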